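# Parallel Algorithm for Learning Optimal Bayesian Network Structure with Nearly Optimal Work

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized parallel algorithm that finds a Bayesian network of optimal score on $n$ nodes with $O(n2^n\log^3 n)$ operations in total. The local scores are arbitrary real numbers, the parent sets are unrestricted, and each of the $n2^{n-1}$ local scores is evaluated once. The parallel algorithm of Tamada, Imoto and Miyano has time and space complexity $O(n^{\sigma+1}2^n)$ with $\sigma\ge1$, and the best previous bound on the total time, sequential or parallel, was $O(n^22^n)$. Every algorithm must evaluate $\Omega(n2^n)$ scores, so the new bound is optimal up to the factor $\log^3 n$. For any fixed $\delta>0$, the algorithm runs on $p\le2^{(1-\delta)n}$ processors with distributed memory in time $O(n2^n\log^3n/p)$, including communication, with $O(\sqrt n\,2^n/p)$ memory per processor. It fails with probability at most $2^{-n}$. The same method computes all subset minima of a table of length $2^n$ in expected time $O(2^n\log^3n)$.

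**Keywords:** optimal Bayesian network structure, parallel algorithm, subset minima, randomized algorithm

## 1. Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG) on a set of random variables. In score-based learning, each choice of a node and its parent set receives a local score, and one looks for a DAG whose local scores have the smallest sum. The problem is NP-hard (Chickering, 1996), and the best worst-case bounds come from dynamic programming (DP) over subsets of the $n$ nodes (Ott et al., 2004; Silander and Myllymäki, 2006).

The DP fills a table with $n2^{n-1}$ entries, and for this reason it is often said to take $O(n2^n)$ steps. Each entry, however, is a minimum of up to $n$ numbers. When parent sets are unrestricted, the running time is therefore $\Theta(n^22^n)$ (Parviainen and Koivisto, 2009; Huang and Suzuki, 2024). Harviainen et al. (2023) point out that this bound had not been improved in two decades.

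Much of the later work concerns memory and parallelism. Visiting the subsets in order of size reduces the memory to $O(\sqrt n\,2^n)$ (Parviainen and Koivisto, 2009). Exponential savings in memory are known for this and related permutation problems, at the price of exponentially more work (Parviainen and Koivisto, 2013; Ameli et al., 2026; Dallant and Kozma, 2026). Tamada et al. (2011) distributed the DP over processors with private memory, without evaluating any score twice. Their algorithm, Para-OS, has overall time and space complexity $O(n^{\sigma+1}2^n)$, where the integer $\sigma\ge1$ trades memory against the number of communications. Nikolova et al. (2013) removed the redundant DP steps and matched the sequential work $O(n^22^n)$ on up to $O(2^n/n)$ processors. To our knowledge, this is the best previous bound.

Here, we reduce the total work to $O(n2^n\log^3n)$. The new algorithm, *Fast-OS*, has linear speedup on up to $2^{(1-\delta)n}$ processors. Like Para-OS, it evaluates each score once and spreads the evaluations evenly. It uses $O(\sqrt n\,2^n)$ memory in total and communicates a constant number of words per score. The time bound is new even for one processor, and it is within a factor $O(\log^3n)$ of a lower bound that holds for all algorithms.

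The expensive part of the DP is to compute, for every set, the minimum of a table over its subsets. The method of Yates (1937) does this with $O(n2^n)$ operations per table, and every circuit of binary minimum gates needs $\Omega(n2^n)$ gates (see Jukna and Sergeev, 2013). Our comparisons therefore depend on the data. The task is a special case of the set-maxima problem, for which Goddard et al. (1993) gave a randomized algorithm with an optimal number of comparisons. That bound does not count the time spent deciding which comparisons to make, and this time is the difficulty here: we cannot afford to visit each pair of neighboring subsets even once.

We overcome it in two steps. First, we replace the real scores by approximate ranks in a sorted random sample. Locating elements in a sample is an idea from Goddard et al. (1993). We make it fast by using the rapid growth of balls in subgraphs of the hypercube, together with a sampling argument modeled on that of Karger et al. (1995). Second, we compare the approximate ranks of all neighboring subsets with a few bits per pair, so that one machine word serves many pairs. This step starts from the noisy binary search of Feige et al. (1994), as applied to integer comparison by Nisan (1993). It then removes errors by testing larger and larger groups, an idea from Feder et al. (1995). Taking the groups to be subcubes makes the tests cheap to compute.

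Section 2 recalls the DP and fixes the model of computation. Section 3 develops the algorithm. Section 4 proves the main result, Theorem 12, and the lower bound. Section 5 discusses limitations. The appendices contain two standard implementation details.

## 2. Preliminaries

This section states the search problem, the recursions that solve it, and the costs that we count.

### 2.1 Bayesian Network

Let $V=\{0,\dots,n-1\}$ be the set of nodes. A score function assigns a real number $s(v,B)$ to every $v\in V$ and $B\subseteq V\setminus\{v\}$. We suppress its dependence on the data. If $Pa^G(v)$ denotes the parent set of $v$ in a DAG $G$, then the score of $G$ is
$$\sum_{v} s(v,Pa^G(v)).$$
An *optimal network* is a DAG on $V$ of minimal score. We assume nothing else about $s$.

### 2.2 Optimal Search Algorithm using Dynamic Programming

**Definition 1 (Optimal local score)** *For $v\notin A$, let $F(v,A)=\min_{B\subseteq A}s(v,B)$. A set $B$ attaining the minimum is a witness of $F(v,A)$.*

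**Definition 2 (Optimal network score)** *For $A\subseteq V$, let $Q(A)$ be the minimal score of a DAG on $A$, with $Q(\emptyset)=0$.*

**Theorem 3 (Optimal search by DP; Ott et al., 2004)** *For nonempty $A$,*
$$F(v,A)=\min\Big\{s(v,A),\ \min_{a\in A}F(v,A\setminus\{a\})\Big\}\qquad(v\notin A),\tag{1}$$
$$Q(A)=\min_{v\in A}\big\{Q(A\setminus\{v\})+F(v,A\setminus\{v\})\big\}.\tag{2}$$
*If $v$ attains the minimum in (2), then adding $v$ to an optimal DAG on $A\setminus\{v\}$, with a witness of $F(v,A\setminus\{v\})$ as its parent set, gives an optimal DAG on $A$.*

Equation (2) costs $O(n2^n)$ operations in total. It is the inner minimum of Equation (1) that we need to accelerate.

### 2.3 Model of Computation

A processor is a random access machine whose words have $\Theta(n)$ bits and can hold a subset of $V$. The usual analysis of the DP assumes this word length when it indexes tables by subsets. Integer arithmetic, shifts, bitwise operations, memory access and drawing a random word take unit time. A memory cell holds a word or a score. Scores can only be copied, compared and added, each in unit time.

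There are $p$ processors with private memory, which work in synchronous rounds (Valiant, 1990). The time of a round is the maximum, over the processors, of the number of operations plus the number of cells sent and received. Any processor can evaluate any local score. We charge unit time for an evaluation and also report the number of evaluations separately.

## 3. Parallel Optimal Search Algorithm

We first split Equation (1) into tasks that fit on one processor. We then show how to solve a task without inspecting its dependencies one by one, and finally assemble the parallel algorithm. Throughout, $m$ is a power of two with $32\le m\le n$, and $\lambda=\log_2m$. In Section 3.4 we choose $m=\Theta(n)$.

### 3.1 Separation of Combinations

**Definition 4 (Layer graph)** *For $1\le h\le m$, the lower vertices of the graph $\Gamma_h$ are the subsets of $\{0,\dots,m-1\}$ of size $h-1$, and its upper vertices are those of size $h$. A lower vertex $B$ and an upper vertex $A=B\cup\{a\}$ are joined by an edge $(B,A)$ of direction $a$.*

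We write $N$ for the number of vertices of the layer graph under consideration. It has at most $mN$ edges, and
$$N=\binom{m+1}{h}\le\frac{2^{m+1}}{\sqrt{m+1}}<2^{m-1}.$$

Let $\mathrm{idx}(A)$ be the index of $A$, counted from zero, among the sets of the same size (Appendix B). Cover $V$ by $g=\lceil n/m\rceil$ sets $V_1,\dots,V_g$ of exactly $m$ nodes each. These sets may overlap.

**Definition 5 (Home and task)** *The home of $A\subseteq V$ is processor $\mathrm{idx}(A)\bmod p$. A task of level $k$ is a pair $(j,C)$ with $C\subseteq V\setminus V_j$ and $1\le k-|C|\le m$. It contains the sets $U$ of size $k-1$ or $k$ with $U\setminus V_j=C$. It is assigned to processor $\mathrm{idx}(C)\bmod p$, where the index is taken within $V\setminus V_j$.*

Under the map $U\mapsto U\cap V_j$, the sets of a task form a copy of $\Gamma_{k-|C|}$.

**Theorem 6 (Balanced separation)** *Let $1\le k\le n$ and $L_k=\binom{n+1}{k}/p+2^{m+1}$. Every pair $B\subset A$ of sizes $k-1$ and $k$ is an edge of some task of level $k$, and every set lies in at most $g$ such tasks. The tasks of level $k$ assigned to one processor have total size at most $gL_k$. A processor is the home of at most $L_k$ sets of size $k-1$ or $k$.*

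**Proof** If $A=B\cup\{a\}$ and $a\in V_j$, then the pair is an edge of the task $(j,A\setminus V_j)$. For each $j$, a set $U$ can lie only in the task $(j,U\setminus V_j)$.

For fixed $j$ and $h=k-|C|$, there are $\binom{n-m}{k-h}$ tasks of size $\binom{m+1}{h}$, and they are assigned cyclically. By Vandermonde's identity, the load of one processor for this $j$ is at most
$$\sum_{h=1}^m\left(\frac1p\binom{n-m}{k-h}+1\right)\binom{m+1}{h}\le L_k.$$
Finally, a processor is the home of at most $\big(\binom n{k-1}+\binom nk\big)/p+2\le L_k$ sets of the two sizes. ■

### 3.2 Comparison of Integer Labels

The procedures in this subsection and the next run on one processor. They treat $m$ separate *instances* on the same graph $\Gamma_h$ at once. Within an instance, one bit per incident edge is stored at a vertex as an $m$-bit *mask*, indexed by direction. In particular, sets of edges are stored as masks.

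We use a fixed number of functions whose arguments and values have $O(m)$ bits. Examples are the position of the first set bit of a mask and the length of the common prefix of two strings. Each function is computable in time polynomial in $m$, given irreducible polynomials over $\mathbb F_2$ of degrees up to $8m$, which we find by exhaustive search. We tabulate these functions once. Afterwards an evaluation, called a *lookup*, takes constant time.

Working arrays are indexed by a subset of $\{0,\dots,m-1\}$ and $O(\lambda)$ further bits, and a call initializes only the entries that it uses. Thus there is an absolute constant $\kappa\ge1$ such that the preparation takes time at most $2^{\kappa m}$, and the tables and working arrays occupy at most $2^{\kappa m}$ cells. We assume $\kappa m\le n$ and account for the preparation in Section 4.

**Lemma 7 (Exchange of bits)** *An $m\times m$ bit matrix stored by rows can be transposed in time $O(m\lambda)$. Consequently, in total time $O(Nm\lambda)$, every vertex can send one bit along each of its edges in each of the $m$ instances, with the bits given and delivered as masks.*

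The proof is in Appendix A.

**Theorem 8 (Comparison along all edges)** *In each of $m$ instances, let every vertex $u$ of $\Gamma_h$ have an $m$-bit integer label $\alpha(u)$, with different labels at the two ends of every edge. For any integer $r\ge1$, a randomized algorithm reports as masks the edges $(B,A)$ with $\alpha(B)>\alpha(A)$. The answer for any given edge and instance is wrong with probability at most $2^{-5rm}$. The expected time is $O(Nm\lambda(\lambda+r))$, and the worst-case time is $O(Nm^2(\lambda+r))$.*

**Proof** Number the bit positions $0,\dots,m-1$, starting with the most significant. We regard a prefix as a vector in $\mathbb F_2^m$ by padding it with zeros. For an edge $e=(B,A)$, let $\ell(e)\in\{0,\dots,m-1\}$ be the length of the longest common prefix of its labels. Then $\alpha(B)>\alpha(A)$ if and only if bit $\ell(e)$ of $\alpha(B)$ is 1. We first estimate $\ell(e)$ and then correct the estimates.

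Let $d_0$ be the power of two with $\lambda\le d_0<2\lambda$. In each instance, a vertex keeps $O(\lambda)$ bits for each direction. We pack them into $d_0$ *pieces*, each covering $m/d_0$ directions and occupying $O(m)$ bits.

*Step 1: estimation.* To *test* a length $t$ on an edge, its ends exchange the inner products of their length-$t$ prefixes with six random vectors in $\mathbb F_2^m$. The test passes if the results agree. It always passes if $t\le\ell(e)$, and otherwise it passes with probability $1/64$.

Consider the complete binary tree of dyadic integer intervals $[i,j)\subseteq[0,m)$. Below each leaf, attach an infinite path whose nodes carry the interval of that leaf. Each edge $e$ performs a walk of $9\lambda$ steps from the root. At a node $[i,j)$, it tests the lengths $i$, $j$ and $\lfloor(i+j)/2\rfloor$.

- If $i$ passes and $j$ fails, the walk moves to a child. When there are two children, it takes the upper half of the interval if the midpoint passes, and the lower half otherwise.
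- In all other cases it moves to the parent, or stays if it is at the root.

Six fresh vectors are drawn in each step and shared by all edges and instances. Both ends see the same test outcomes, so both know the current node. The estimate $\hat\ell(e)$ is the left endpoint of the final interval.

Let the target be the node of depth $10\lambda$ below the leaf $[\ell(e),\ell(e)+1)$. A step with three correct tests decreases the distance to the target by one. Any other step, called faulty, increases it by at most one. With $f$ faulty steps, the final distance is at most $\lambda+2f$. If $f\le4\lambda$, the walk therefore ends at or below the correct leaf. Given the past, a step is faulty with probability at most $3/64<1/16$. Hence
$$\Pr[\hat\ell(e)\ne\ell(e)]\le2^{9\lambda}\,16^{-4\lambda}=2^{-7\lambda}\le2^{-3d_0}.\tag{3}$$

A visited node is described by $O(\lambda)$ bits. One lookup per piece, using the vertex, its label and the six vectors, produces the 18 test bits for each direction of the piece. The results are combined into 18 masks and exchanged by Lemma 7. One more lookup per piece updates the nodes. A step thus costs $O(Nm\lambda)$ for all instances, and Step 1 costs $O(Nm\lambda^2)$.

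*Step 2: correction.* For $e=(B,A)$, let $\xi_B(e)$ be the prefix of $\alpha(B)$ of length $\hat\ell(e)+1$. Let $\xi_A(e)$ be the prefix of $\alpha(A)$ of the same length, with bit $\hat\ell(e)$ inverted. The estimate is correct if and only if $\xi(e)=\xi_B(e)+\xi_A(e)$ is zero.

We run one stage for each $d=d_0,2d_0,\dots,m/2$, followed by $r$ stages with $d=m$. In a stage, the directions are divided into $m/d$ blocks of $d$ consecutive directions. For a block $I$ and a set $C$ disjoint from $I$, the *group* $(I,C)$ consists of the edges $(B,A)$ with direction in $I$ and $B\setminus I=C$. An edge of the group is determined by its direction and by $B\cap I$. Encode this pair as an integer $0\le\iota(e)<d2^d$, which either end can compute. For each group and instance, define
$$P(Z)=\sum_{e\text{ in the group}}Z^{m\iota(e)}\sum_{j=0}^{m-1}\xi(e)_jZ^j\in\mathbb F_2[Z].$$
This polynomial is zero if and only if all estimates in the group are correct. Since $m\le2^d$, its degree is less than $md2^d\le2^{3d}$.

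Draw a fresh uniform element $z$ of the field with $2^{8d}$ elements. Whenever $P(z)\ne0$, we *repair* the group in that instance: we compute $\ell(e)$ directly from the two labels, in constant time per edge, and store it at both ends.

A correct estimate stays correct. A wrong one survives the stage with probability at most $2^{3d}/2^{8d}=2^{-5d}$. By (3) and induction, an estimate is wrong with probability at most $2^{-3d}$ at the start of a stage with parameter $d$, because $2^{-3d}2^{-5d}\le2^{-3(2d)}$. After the last $r$ stages, it is wrong with probability at most $2^{-5rm}$.

A group is repaired only if it contains a wrong estimate. This has probability at most $d2^d2^{-3d}\le2^{-d}\le1/m$. The groups partition the at most $mN$ edges, so the repairs of one stage have expected cost $O(N)$ per instance. Their worst-case cost is $O(Nm)$ per instance.

*Step 3: evaluation of the polynomials.* The value $P(z)$ is a sum of contributions of vertices. The contribution of $u$ to the group $(I,u\setminus I)$ is
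$$\sum_{e\ni u,\ \text{direction in }I}z^{m\iota(e)}\sum_{j=0}^{m-1}\xi_u(e)_jz^j.$$
It has $8d$ bits, so the contributions of $u$ for all $m/d$ blocks form a string of $8m$ bits. Addition in the field is bitwise exclusive or. The string is therefore the exclusive or of one lookup per piece, with arguments $d$, $z$, $h$, $u$, $\alpha(u)$, the piece and its number.

At each vertex, the strings of the $m$ instances form an $m\times8m$ matrix. Eight transpositions turn it into $8d$ words for each block, with one bit per instance in each word. We add these words by exclusive or to the $8d$ accumulator words of the corresponding group. When all vertices have been processed, the bitwise or of a group's accumulators marks exactly the instances with $P(z)\ne0$. We list these instances by lookups.

At most $Nm/d$ groups occur. Initializing and reading their accumulators therefore costs $O(Nm)$. Building their edge lists, which are common to all instances, also costs $O(Nm)$. Apart from repairs, a stage thus costs $O(Nm\lambda)$, and there are at most $\lambda+r$ stages.

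Finally, each lower vertex computes its mask of answers with one lookup per piece and sends the answers to the upper ends by Lemma 7. Summing the costs gives both time bounds. ■

### 3.3 Selection of Minimal Scores

An instance is now a table that assigns a score to each lower vertex of $\Gamma_h$. We order the lower vertices by score, breaking ties by name. The goal is to find the smallest neighbor of every upper vertex. Algorithm 1 maintains a set $E$ of candidate edges and shrinks it in $\lambda+1$ iterations. Put $D=3\lambda$.

---

**Algorithm 1** *Layer-Min* finds the smallest neighbor of every upper vertex. The $m$ instances execute each line together.

**Input:** $m$ tables of scores on the lower vertices of $\Gamma_h$; an integer $r\ge1$.

**Output:** for each table and upper vertex, its smallest neighbor.

1. Let $E$ be the set of all edges.
2. **for** $q=1/m,\,2/m,\,4/m,\dots,1$ **do**
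3. &emsp;Draw $H_0,H\subseteq E$, taking each edge with probability $q$, and a set $R$ of vertices, taking each vertex with probability $1/m$. All choices are independent.
4. &emsp;Choose pivots using $H_0$, and sort $R$ in the resulting order $\prec$.
5. &emsp;Propagate fingers along $H$ for $D$ sweeps.
6. &emsp;Compute an interval $[lo(u),hi(u)]$ for each vertex $u$.
7. &emsp;Set $\alpha(B)=2\,lo(B)$ for lower vertices and $\alpha(A)=2\,hi(A)+1$ for upper vertices.
8. &emsp;Apply Theorem 8, and delete from $E$ the edges reported to satisfy $\alpha(B)>\alpha(A)$.
9. **end for**
10. **return** for each upper vertex its smallest neighbor along $E$, or any neighbor if it has no edge in $E$.

---

We now specify lines 4 to 6.

*Pivots.* The pivot of an upper vertex is its smallest neighbor along $H_0$, or a fixed neighbor if it has no edge in $H_0$. Extend the order of the lower vertices to an order $\prec$ on all vertices by placing each upper vertex after its pivot and before the next lower vertex. Upper vertices with the same pivot are ordered by name. Two vertices can be compared in constant time.

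Let $\mathrm{rank}(u)$ be the position of $u$ in $\prec$, and let $\mathrm{pos}(u)=|\{z\in R:z\preceq u\}|$. The algorithm does not compute ranks, and sorting gives it $\mathrm{pos}(z)$ for $z\in R$. For all vertices $u,u'$,
$$|\mathrm{pos}(u)-\mathrm{pos}(u')|\le|\mathrm{rank}(u)-\mathrm{rank}(u')|.\tag{4}$$

*Fingers.* Among the members of $R$ that it has seen, a vertex $u$ keeps the largest $z\preceq u$ and the smallest $z\succ u$, when they exist. These are its fingers. Initially, each member of $R$ has seen itself and nothing else has been seen. In a sweep, every vertex sees the fingers that its neighbors in $H$ held before the sweep. A sweep costs $O(N+|H|)$.

*Intervals.* One comparison with the $j$-th member of $R$ decides whether $\mathrm{pos}(u)\ge j$. The question is trivial if $j\le0$ or $j>|R|$. For a finger $z$ of $u$, let $\Delta=|\mathrm{pos}(u)-\mathrm{pos}(z)|<2^m$. We approximate $\Delta$ as in unbounded search (Bentley and Yao, 1976).

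Two questions decide whether $\mathrm{pos}(u)-\mathrm{pos}(z)$ is negative, zero or positive. If it is not zero, a binary search with $\lambda$ questions finds $i$ with $2^i\le\Delta<2^{i+1}$. We bisect this range $3\lambda$ times, stopping early if one integer remains. We then intersect $[0,|R|]$ with the intervals for $\mathrm{pos}(u)$ obtained from the fingers. In time $O(\lambda)$, this gives integers satisfying
$$lo(u)\le\mathrm{pos}(u)\le hi(u),\qquad hi(u)-lo(u)\le\frac{|\mathrm{pos}(u)-\mathrm{pos}(z)|}{m^3}\quad\text{for each finger }z\text{ of }u.\tag{5}$$

Since $|R|<2^{m-1}$, the labels in line 7 have $m$ bits. The labels of adjacent vertices differ in parity, so Theorem 8 applies.

The analysis uses a standard property of the hypercube.

**Lemma 9 (Growth of balls)** *In a subgraph of $\Gamma_h$ with minimum degree at least $D$, each vertex $u$ reaches at least $2^D$ vertices by paths with at most $D$ edges.*

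**Proof** Let $S_j$ be the set of vertices at Hamming distance $j$ from $u$ that are reached by a path of $j$ edges in the subgraph. A vertex of $S_j$ has at most $j$ neighbors closer to $u$, and hence at least $D-j$ neighbors in $S_{j+1}$. A vertex of $S_{j+1}$ has at most $j+1$ neighbors in $S_j$. Thus $(j+1)|S_{j+1}|\ge(D-j)|S_j|$, which gives $|S_j|\ge\binom Dj$. Sum over $0\le j\le D$. ■

**Lemma 10 (Progress in one iteration)** *If an iteration with rate $q$ starts with $E$ and ends with $E'$, then, conditional on all earlier iterations,*
$$\mathbb E|E'|\le\frac{(D+1)N}{q}+\frac{|E|}{4}.$$

**Proof** Call an edge $(B,A)\in E$ *dominated* if $A\prec B$. Consider the $j$-th smallest neighbor of $A$ along $E$. Its edge is dominated if $H_0$ contains an edge from $A$ to one of the $j-1$ smaller neighbors. The expected number of edges that are not dominated is therefore at most
$$N\sum_{j\ge1}(1-q)^{j-1}=N/q.$$

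Now fix $H_0$, and hence $\prec$. Define the *length* of an edge as the absolute difference of the ranks of its ends. List the edges of $E$ by increasing length, breaking ties in a fixed way. Let $H_{<e}$ consist of the edges of $H$ that precede $e$. Call $e\in E$ *rich* if both its ends lie in a subgraph of $H_{<e}$ with minimum degree at least $D$, and *poor* otherwise.

The set $H$ contains at most $DN$ poor edges. If it contained more, repeatedly removing vertices of degree at most $D$ would leave a nonempty graph of poor edges of $H$ with minimum degree at least $D+1$. The last edge of that graph would be rich, a contradiction. Whether $e$ is poor depends only on $H_{<e}$, and so is independent of whether $e\in H$. Consequently,
$$q\cdot\mathbb E[\text{number of poor edges in }E]=\mathbb E[\text{number of poor edges in }H]\le DN.$$

Fix $H$ as well. It remains to show that a rich, dominated edge $e=(B,A)$ survives with probability at most $1/4$. Let $\rho$ be its length. By Lemma 9, each end of $e$ reaches at least $2^D=m^3$ vertices through at most $D$ edges of $H$, each of length at most $\rho$. The ranks of these vertices lie within $D\rho$ of the rank of that end. Hence $2D\rho+1\ge m^3$, and since $m\ge32$,
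$$\rho\ge\frac{m^3-1}{6\lambda}\ge32m.$$

Consider the following three events.

1. *Both sets of reached vertices meet $R$.* This fails with probability at most $2(1-1/m)^{m^3}\le2\exp(-m^2)$.
2. *We have $\mathrm{pos}(B)-\mathrm{pos}(A)>\rho/(2m)$.* The left side is binomial with parameters $\rho$ and $1/m$. By Chebyshev's inequality, this fails with probability at most $4m/\rho\le1/8$.
3. *Line 8 answers correctly for $e$.* This fails with probability at most $2^{-5m}$.

All three hold with probability at least $3/4$. Suppose that they do.

If a vertex $u$ is joined to $R$ by a path of $j$ edges of $H$, each of length at most $\rho$, then after $j$ sweeps it has a finger within rank distance $j\rho$. This is clear for $j=0$. For $j>0$, the next vertex of the path has, by induction, a finger within distance $(j-1)\rho$ of itself after $j-1$ sweeps. In sweep $j$, the vertex $u$ sees that finger and keeps either it or a closer one on the same side. Later sweeps only bring fingers closer.

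By the first event, both $A$ and $B$ thus have a finger within rank distance $D\rho$. By (4) and (5), both intervals have width at most $D\rho/m^3\le\rho/(4m)$. The second event then gives $lo(B)>hi(A)$, so $\alpha(B)>\alpha(A)$. By the third event, $e$ is deleted. ■

**Theorem 11 (Minima over a layer)** *With probability at least $1-2^{-3rm}$, all outputs of Algorithm 1 are correct. For the $m$ instances together, its expected time is $O(Nm\lambda^2(\lambda+r))$ and its worst-case time is $O(Nm^2\lambda(\lambda+r))$.*

**Proof** Let $B^*$ be the smallest neighbor of $A$. In every iteration, $B^*$ is at most the pivot of $A$, so $B^*\prec A$. By (5),
$$lo(B^*)\le\mathrm{pos}(B^*)\le\mathrm{pos}(A)\le hi(A),$$
and hence $\alpha(B^*)<\alpha(A)$. The edge $(B^*,A)$ can therefore be deleted only through an error in line 8. Over all iterations, instances and edges, the probability of any such error is at most
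$$(\lambda+1)m^2N\,2^{-5rm}\le2^{2m-5rm}\le2^{-3rm}.$$

We claim that $\mathbb E|E|\le4(D+1)N/q$ at the start of the iteration with rate $q$. This holds for $q=1/m$, since $|E|\le mN$. If it holds for $q$, then Lemma 10 gives
$$\mathbb E|E'|\le\frac{2(D+1)N}{q}=\frac{4(D+1)N}{2q}.$$
It follows that $H_0$ and $H$ have expected size $O(N\lambda)$ in every iteration, and so does the final set $E$.

Consider one iteration of one instance. To sample edges, we take the bitwise and of the mask of each upper vertex with $\log_2(1/q)\le\lambda$ random words, and list the remaining bits by lookups. Sampling and choosing pivots thus take expected time $O(N\lambda)$. Sorting $R$ costs $O(|R|m)$, which is $O(N)$ in expectation. The $D$ sweeps take expected time $O(N\lambda^2)$, and the intervals take time $O(N\lambda)$.

Including line 8, an iteration therefore has expected cost $O(Nm\lambda(\lambda+r))$ for all instances. There are $\lambda+1$ iterations, and line 10 has expected cost $O(Nm\lambda)$. The worst-case bound follows in the same way from $|H_0|,|H|,|E|\le mN$ and $|R|\le N$. ■

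### 3.4 Fast-OS Algorithm

Fix $0<\delta\le1$. Let $m$ be the largest power of two not exceeding $\delta n/(2\kappa)$, and let $r=g=\lceil n/m\rceil$. For large $n$ we have $m\ge32$, and $g$ is bounded in terms of $\delta$.

The *record* of a set $B$ consists of $B$ and the values $F(v,B)$ with their witnesses. For $v\in B$, it holds the dummy value 0. A task has one table for each of the $n$ nodes. We divide these tables into $g$ batches of $m$, padding the last batch with tables of zeros. The dummy values are harmless: if $v\notin A$, then no lower neighbor of $A$ contains $v$.

---

**Algorithm 2** *Fast-OS* finds an optimal network with $p$ processors.

**Input:** the node set $V$, the score function $s$, and $p\le2^{(1-\delta)n}$.

**Output:** an optimal network.

1. Every processor prepares the lookup tables. The home of $\emptyset$ sets $Q(\emptyset)=0$ and $F(v,\emptyset)=s(v,\emptyset)$ for all $v$.
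2. **for** $k=1$ to $n$ **do**
3. &emsp;The home of each set $B$ of size $k-1$ sends its record to the processors of the level-$k$ tasks containing $B$.
4. &emsp;For each $v\notin B$, it also sends $v$, the sum $Q(B)+F(v,B)$ and the witness of $F(v,B)$ to the home of $B\cup\{v\}$.
5. &emsp;Each processor calls *Layer-Min* on each batch of each of its tasks, with fresh random bits. For every upper set $A$ of a task, it sends the $n$ minima and their witnesses to the home of $A$.
6. &emsp;The home of each set $A$ of size $k$ evaluates $s(v,A)$ for all $v\notin A$. It takes $F(v,A)$ to be the least of $s(v,A)$ and the minima received for $v$, and keeps the corresponding witness.
7. &emsp;It takes $Q(A)$ to be the least sum received in line 4, and stores the corresponding node and witness permanently. The records of size $k-1$ are discarded.
8. **end for**
9. Starting from $A=V$, repeatedly output the node $v$ and parent set stored for $A$, and replace $A$ by $A\setminus\{v\}$, until $A$ is empty.

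---

Line 5 is given a time limit, specified in the proof of Theorem 12. The algorithm reports failure if a processor exceeds it.

## 4. Complexity Analysis

We now bound the resources of Fast-OS, show that its running time is nearly optimal, and draw two consequences.

### 4.1 Time, Memory and Communication

**Theorem 12 (Complexity of Fast-OS)** *Fix $0<\delta\le1$. For all sufficiently large $n$, all $p\le2^{(1-\delta)n}$ and every real-valued score function, Algorithm 2 returns an optimal network with probability at least $1-2^{-n}$. It takes $O(n)$ rounds and time*
$$O\!\left(\frac{n2^n\log^3n}{p}\right).$$
*Each processor stores $O(\sqrt n\,2^n/p)$ cells, sends and receives $O(n2^n/p)$ cells, and evaluates at most $n2^{n-1}/p+n^2$ local scores. No local score is evaluated twice. The implied constants depend only on $\delta$.*

**Proof** We have $2^{\kappa m}\le2^{\delta n/2}$ and $2^n/p\ge2^{\delta n}$. Any polynomial in $n$ times $2^{\kappa m}$ is therefore $o(2^n/p)$. In particular, the lookup tables and working arrays are negligible in both time and memory, and
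$$\sum_{k=1}^nL_k\le\frac{2^{n+1}}p+n2^{m+1}=O(2^n/p).\tag{6}$$

*Correctness.* Suppose that no call of *Layer-Min* errs and no time limit is exceeded. By Theorem 6, the tasks containing a set $A$ of size $k$ together include all sets $A\setminus\{a\}$. Thus line 6 evaluates Equation (1), and line 7 evaluates Equation (2). Induction on $k$ and Theorem 3 show that the output is optimal. There are at most $ng^22^n\le n^32^n$ calls, and each errs with probability at most $2^{-3rm}\le2^{-3n}$. The probability of any error is at most $n^32^{-2n}$.

*Communication and memory.* A record has $O(n)$ cells. By Theorem 6, a processor sends, receives and temporarily stores $O(nL_k)$ cells at level $k$. Equation (6) gives the communication bound. The permanent data of line 7 occupy $O(2^n/p)$ cells per processor, and
$$\max_k nL_k=O(\sqrt n\,2^n/p).$$
This gives the memory bound. Each level takes a constant number of rounds, and line 9 takes $O(n)$ rounds and $O(n^2)$ time.

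*Scores.* The score $s(v,A)$ is evaluated once, at the home of $A$. The number of evaluations on one processor is at most
$$\sum_{k=0}^n(n-k)\left\lceil\frac1p\binom nk\right\rceil\le\frac{n2^{n-1}}p+n^2.$$

*Time.* By Appendix B, all work at level $k$ other than the calls of *Layer-Min* takes time $O(nL_k)$. Fix a level and a processor, and condition on the earlier levels. The running times $T_1,T_2,\dots$ of the calls on this processor are then independent. By Theorems 6 and 11, there are bounds
$$\mu_k=O(nL_k\lambda^3),\qquad M=O(2^mm^3),$$
independent of the scores, such that $\sum_i\mathbb ET_i\le\mu_k$ and $T_i\le M$. We set the time limit for these calls to $2\mu_k+3nM$.

Since $\exp(y)\le1+2y$ for $0\le y\le1$, independence gives
$$\mathbb E\exp\Big(\sum_iT_i/M\Big)\le\exp(2\mu_k/M).$$
By Markov's inequality, the limit is exceeded with probability at most $\exp(-3n)$. Over all levels and processors, this adds at most $n2^{-2n}$ to the failure probability. The total is at most $(n^3+n)2^{-2n}\le2^{-n}$. Finally, by (6), the time limits sum to $O(n2^n\log^3n/p)$. ■

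### 4.2 Lower Bound and Consequences

The usual argument for searching an unordered list shows that the factor $n2^n$ is necessary.

**Theorem 13 (Required score evaluations)** *Suppose that a randomized algorithm makes at most $T$ score evaluations and returns an optimal network with probability at least $2/3$ for every score function. Then $T\ge\frac23n2^{n-1}-n$. In particular, its time on $p$ processors is $\Omega(n2^n/p)$.*

**Proof** Choose one of the $n2^{n-1}$ pairs $(v,B)$ uniformly at random. Give it score $-1$ and give all other pairs score 0. A DAG is then optimal if and only if $B$ is the parent set of $v$.

Fix the random bits of the algorithm. On the function that is zero everywhere, it evaluates at most $T$ pairs and outputs at most $n$ pairs. If the chosen pair is not among these, the algorithm behaves in the same way on the chosen function, and fails. Its average success probability is therefore at most $(T+n)/(n2^{n-1})$. ■

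The acceleration of Equation (1) also applies to a single table.

**Corollary 14 (Subset minima)** *Given a table $x:2^V\to\mathbb R$, the values $\min_{B\subseteq A}x(B)$ for all $A\subseteq V$ can be computed on one processor in expected time $O(2^n\log^3n)$, with error probability at most $2^{-n}$.*

**Proof** For bounded $n$, use the direct method. Otherwise choose $m$ and $r$ as in Section 3.4 with $\delta=1$, and fix a set $W$ of $\lambda$ nodes. The $m$ subsets $S\subseteq W$ define $m$ tables $U\mapsto x(S\cup U)$ on the subsets of $V\setminus W$.

Compute their subset minima level by level as in Equation (1), using the tasks of Theorem 6 on $V\setminus W$ and one call of *Layer-Min* per task. The expected time is $O(2^{n-\lambda}m\lambda^3)=O(2^n\lambda^3)$, and the error probability is at most $n^22^n2^{-3n}\le2^{-n}$.

Then, for each $a\in W$ in turn, replace the entry of every $A\ni a$ by the minimum of the entries of $A$ and $A\setminus\{a\}$. This costs $O(\lambda2^n)$ and completes the minimum over all subsets. ■

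For some common scores, Theorem 12 bounds the whole computation, including the evaluation of the scores.

**Corollary 15 (Linear Gaussian networks)** *Suppose that real arithmetic and logarithms take unit time. Given a positive definite sample covariance matrix $\Sigma$ of $N_0$ observations, a network with optimal Gaussian BIC score can be found on one processor in total time $O(n2^n\log^3n)$, with probability at least $1-2^{-n}$.*

**Proof** Up to terms that do not depend on the network, the score is
$$s(v,B)=N_0\log\frac{\det\Sigma_{B\cup\{v\}}}{\det\Sigma_B}+|B|\log N_0,$$
where $\Sigma_B$ is the principal submatrix on $B$. All principal minors can be computed in time $O(2^n)$ (Griffin and Tsatsomeros, 2006). Indeed, one recurses on the matrix without its first index and on the Schur complement of its first entry, carrying along the product of the pivots. The time satisfies $t(n)=2t(n-1)+O(n^2)$. Each score then takes constant time, and Theorem 12 applies. ■

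## 5. Discussions

Theorems 12 and 13 determine the total work of randomized optimal structure search with arbitrary local scores as $n^{1+o(1)}2^n$. The upper bound improves on the $O(n^{\sigma+1}2^n)$ bound of Tamada et al. (2011), and it is smaller by a factor of order $n/\log^3n$ than the bounds of Silander and Myllymäki (2006) and Nikolova et al. (2013). It needs no more memory, in order of magnitude, than the sequential DP that proceeds level by level.

The result has several limitations. The earlier algorithms are deterministic, whereas Fast-OS can fail with exponentially small probability. Its range of processors ends at $2^{(1-\delta)n}$, below that of Nikolova et al. (2013). The improvement is asymptotic: the lookup tables force $m$ to be a small fraction of $n$, we have not implemented the algorithm, and we do not claim a gain for networks with a few tens of nodes. When a single score takes $\Omega(n)$ time to evaluate, the evaluations dominate both Fast-OS and the ordinary DP.

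It remains open whether the factor $\log^3n$ can be removed, and whether a deterministic algorithm can achieve $n^{1+o(1)}2^n$.

## Appendix A. Proof of Lemma 7

**Proof** The transposition is standard (see, for example, Thorup, 2002). For $j=0,\dots,\lambda-1$, we exchange bit $j$ of the row index with bit $j$ of the column index. This acts separately on each pair of rows whose indices differ only in bit $j$, and it takes a constant number of shifts and bitwise operations per pair. After $\lambda$ passes of cost $O(m)$, the matrix is transposed.

At a vertex, the masks to be sent form a matrix with one row per instance and one column per direction. After transposition, row $a$ holds the bits of all instances for the neighbor in direction $a$. If that neighbor belongs to $\Gamma_h$, we copy the row to row $a$ of its receiving matrix, which is initially zero. Transposing the receiving matrices gives the required masks. The cost is $O(m\lambda)$ per vertex. ■

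## Appendix B. Indexing of Combinations

We use the combinatorial number system, a variant of the indexing used by Tamada et al. (2011). For $A=\{a_1<\dots<a_k\}$, let
$$\mathrm{idx}(A)=\sum_{i=1}^k\binom{a_i}{i}.$$
This is a bijection from the sets of size $k$ to $\{0,\dots,\binom nk-1\}$. With a table of binomial coefficients, it takes time $O(n)$. So does its inverse, which chooses $a_k,a_{k-1},\dots$ greedily in one descending scan.

If $v\notin A$ and exactly $j$ elements of $A$ are smaller than $v$, then
$$\mathrm{idx}(A\cup\{v\})=\sum_{i\le j}\binom{a_i}{i}+\binom{v}{j+1}+\sum_{i>j}\binom{a_i}{i+1}.$$
Prefix and suffix sums give these indices for all $v$ in total time $O(n)$.

The home of $A$ stores it at position $\lfloor\mathrm{idx}(A)/p\rfloor$ of the array for its size. Each message in line 4 of Algorithm 2 carries the index of its destination set, so it is placed in constant time. A record $U$ sent to a task $(j,C)$ is placed according to $j$, $|C|$, $\lfloor\mathrm{idx}(C)/p\rfloor$, and the size and index of $U\cap V_j$ within $V_j$. This takes time $O(n)$, which is proportional to the length of the record.
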